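# The Price of Anticipation in Molecular Sensors: The Asymptotic Power–Size Frontier for Predicting Smooth Semi-Markov Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** To anticipate the next change in a semi-Markov environment, a sensor must track the time since the last one. We ask how close any conditionally Markovian sensor can come to perfect prediction with limited power $\beta P$ and a limited number $N$ of states. We consider synchronizable unifilar hidden semi-Markov environments with smooth, suitably regular dwell-time densities, in which distinct ages give distinct forecasts. For these we determine the least predictive information lost, to leading order as the budgets grow, constant included. The loss is $C_P/\beta P$ when only power is limited and $C_N/N$ when only size is limited. An explicit formula covers budgets that grow in proportion. The lower bound holds for every kinetic network with reversible transitions, including fuel-driven ones. It is matched by ladders that obey detailed balance and reset quickly when the input changes. For these ladders the nonpredictive information rate, the standard lower bound on power, is at most logarithmic in the power consumed.

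*Introduction.* Marzen and Crutchfield [1] derived closed forms for the predictive information and power consumption of a Markovian sensor driven by a semi-Markov input. They split the predictive information into memory of the present symbol and information about when that symbol will end. In their Hill molecule the second part is about one percent of the total. What would it cost a better-designed sensor to capture nearly all of the timing information available?

Earlier work approaches this question from two sides. On the side of prediction, dissipation is bounded below by the nonpredictive information rate [2], and for simple Markov inputs the two can be comparable [3]. Prediction has been optimized within particular families of signaling networks [4, 5], and entropy production has been related to a network's lag error [6]. The number of features needed for nearly maximal prediction has been bounded above, though without requiring a kinetic process to compute them [7].

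On the side of timekeeping, Aldous and Shepp showed that an $N$-state waiting time has squared relative error at least $1/N$ [8]. Thermodynamic uncertainty relations give a similar floor set by dissipation [9], including for observables of the final state [10]. For currents and cycle periods the two resources combine through a hyperbolic cotangent [9, 11, 12]. Waiting-time timers [13] and periodically driven hourglass clocks [14] have also been optimized.

These results suggest a loss inversely proportional to the resources, but they do not determine it. A sensor is read at a random age, from its present state alone. It must share its states among the environment's modes and pay for its own resets. It is also scored by mutual information, which forgives rare large errors that would dominate a variance. Here we account for all of these features and optimize over all networks, in the limit of large budgets and under assumptions (A1)–(A3) below.

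## Background

We use the setting of Ref. [1], merging its hidden state and emitted symbol into one *mode*. Information is measured in nats.

*Environment.* There are finitely many modes $g$. Mode $g$ displays a symbol $x_g$ for a dwell time with density $\phi_g$ and survival function $\Phi_g$. It then passes to a mode $g'$ with a different symbol, according to an irreducible stochastic matrix $q(g'|g)$. Let $\nu_g$ be the stationary rate of entering $g$. The pair $\mathcal S=(g,\tau)$ of mode and age has density
$$\rho_g(\tau)=\nu_g\Phi_g(\tau).$$
Write $\mu_{g,\tau}$ for the law of the future input $\overrightarrow X$ given $\mathcal S=(g,\tau)$. Under this law the time $T_-$ to the next symbol has density $\phi_g(\tau+\cdot)/\Phi_g(\tau)$ and is independent of what follows it.

We make three assumptions.

* **(A1) Age matters.** Distinct pairs $(g,\tau)$ have distinct laws $\mu_{g,\tau}$.
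* **(A2) The mode can be tracked.** There is a rule $\epsilon^+(g,x)$, returning a mode with symbol $x$, such that $\epsilon^+(g,x_g)=g$ and $\epsilon^+(g,x_{g'})=g'$ whenever $q(g'|g)>0$. Under this rule, some word of positive probability sends all modes to the same mode.
* **(A3) Dwell times are regular.** Each $\phi_g$ is continuous on $[0,\infty)$, positive and $C^2$ on $(0,\infty)$, and has a finite fifth moment. Moreover $(\log\phi_g)'$ is bounded on $[1,\infty)$ and $|(\log\phi_g)''(t)|\le C(1+t^{-5/2})$.

Under (A1) and (A2), the pairs $(g,\tau)$ are the forward-time causal states. For ordinary semi-Markov input, (A2) is automatic, and (A1) holds unless a hazard rate is eventually constant or periodic [15]. Gamma densities of shape greater than one and log-normal densities satisfy (A3). Both example environments of Ref. [1] therefore qualify.

*Sensory channel.* A sensor has finitely many states $y$ and jumps at rates $k_{yy'}(x)$ while the input is $x$. It does not affect the input. For each $x$ the rates are irreducible, and $k_{yy'}(x)>0$ exactly when $k_{y'y}(x)>0$. We place no limit on their size. In the steady state, the temperature-normalized power is
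$$\beta P=\sum_{x}\sum_{y\ne y'}p(x,y)\,k_{yy'}(x)\log\frac{k_{yy'}(x)}{k_{y'y}(x)}. \tag{1}$$
If the rates obey detailed balance at each $x$, this equals the rate of work done by the input, as in Ref. [1]. Otherwise it also counts fuel.

The total predictable information $I_{\rm fut}=I[Y;\overrightarrow X]$ is at most the excess entropy $\mathbf E=I[\mathcal S;\overrightarrow X]$. Let $Q_y$ be the law of the future given $Y=y$. Since $Y\to\mathcal S\to\overrightarrow X$ is a Markov chain, the sensor's *shortfall* is
$$\Delta:=\mathbf E-I_{\rm fut}=\big\langle D(\mu_{\mathcal S}\|Q_Y)\big\rangle, \tag{2}$$
where $D$ is relative entropy. Let $\Delta^*(\mathsf P,N)$ be the infimum of $\Delta$ over sensors with $\beta P\le\mathsf P$ and at most $N$ states.

## The Frontier of Prediction

We state the frontier, solve for it explicitly, and then draw its consequences. Proofs are in the Supplementary Materials (SM).

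*The cost of timing errors.* The Fisher information that the future carries about the age is
$$J_g(\tau)=\operatorname{Var}\big[(\log\phi_g)'(T)\,\big|\,T>\tau\big],\qquad T\sim\phi_g .$$
An error acquired at age $s$ persists until the next switch, so it carries the weight
$$K_g(s)=\int_s^\infty\rho_g(\tau)J_g(\tau)\,d\tau .$$

A *profile* assigns to each mode and age a density of states $r_g(s)\ge0$ and a dissipation rate $\varsigma_g(s)\ge0$. A ladder that descends $r$ rungs per unit time and dissipates $\varsigma/r$ per rung gains timing variance at rate $1/\Theta(r,\varsigma)$, where
$$\Theta(r,\varsigma)=r\tanh\frac{\varsigma}{2r}.$$
This is the function familiar from uniform cycles [9, 12]. It is increasing, concave, and homogeneous of degree one. We extend it continuously, so that $\Theta(\infty,\varsigma)=\varsigma/2$ and $\Theta(r,\infty)=r$. Define
$$\mathcal C(p,m)=\inf\Big\{\frac12\sum_g\int_0^\infty\frac{K_g\,ds}{\Theta(r_g,\varsigma_g)}\ :\ \sum_g\int\rho_g\varsigma_g\le p,\ \ \sum_g\int r_g\le m\Big\}. \tag{3}$$

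**Theorem.** *Assume (A1)–(A3), and let $p,m\in(0,\infty]$, not both infinite. Then*
$$\lim_{n\to\infty}n\,\Delta^*(np,nm)=\mathcal C(p,m)\in(0,\infty). \tag{4}$$
*The limit is the same if sensors must obey detailed balance at every input value.*

The sensors that approach the limit have one ladder per mode. The current input tilts the matching ladder downhill, and each switch sends the sensor to the top of the next ladder. Most of the proof goes into showing that no branching, cycling, or sharing of states does better.

*Closed-form frontier.* With only one resource limited,
$$\Delta^*(\mathsf P,\infty)\sim\frac{C_P}{\mathsf P},\qquad C_P=\Big(\sum_g\int_0^\infty\sqrt{\rho_gK_g}\,ds\Big)^2, \tag{5}$$
$$\Delta^*(\infty,N)\sim\frac{C_N}{N},\qquad C_N=\frac12\Big(\sum_g\int_0^\infty\sqrt{K_g}\,ds\Big)^2. \tag{6}$$
With both limited, let $A_g=\varsigma_g/r_g$ be the energy drop per rung, in units of $k_BT$. The optimal profile is
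$$\sinh A_g-A_g=\frac{\kappa}{\rho_g},\qquad r_g=\frac{c\sqrt{K_g/\rho_g}}{\sinh(A_g/2)}, \tag{7}$$
where $\kappa,c>0$ are chosen to exhaust both budgets. Its cost is
$$\mathcal C(p,m)=\frac1{2c}\sum_g\int_0^\infty\sqrt{\rho_gK_g}\,\cosh\frac{A_g}{2}\,ds. \tag{8}$$
Thus the optimal ladder steepens with age. A rung counts against the size budget whether or not it is used, but it costs energy only in dwells long enough to reach it.

*Consequences for dissipation.* First, fuel-driven cycles bring no advantage at leading order. Work supplied by the input itself is enough.

Second, the algebraic law (5) comes from aging. For a fully observed Markov input, a sensor with one state per symbol has a shortfall exponentially small in its power (SM V).

Third, Ref. [1] leaves open whether the nonpredictive information rate $\dot I_{\rm np}$ is a tight lower bound on $\beta P$. Our ladders come within any fixed factor $1+\varepsilon$ of the frontier while satisfying
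$$\dot I_{\rm np}\le C_\varepsilon\log(\beta P). \tag{9}$$
Their power is of order $1/\Delta$, which by Eq. (5) no equally accurate sensor can avoid. For them, the nonpredictive rate misses almost all of an unavoidable cost.

Finally, suppose each nat earns an energetic reward $\alpha$, as in Ref. [1]. Minimizing $\alpha\Delta^*(\mathsf P,\infty)+\mathsf P$ gives the best energy budget over all sensors:
$$\sup\,(\alpha I_{\rm fut}-\beta P)=\alpha\mathbf E-(2+o(1))\sqrt{C_P\,\alpha},\qquad\alpha\to\infty .$$

*The Hill molecule's environment.* Reference [1] alternates two ligand concentrations with dwell densities $\ell^2te^{-\ell t}$, where $\ell=5$ and $\ell=4$. Here $\nu_g=10/9$ and
$$K_g(s)=\nu_g\,\ell\,\big[E_2(\ell s)-e\,E_1(1+\ell s)\big],$$
with $E_1$ and $E_2$ the exponential integrals. Numerically, $C_P\approx0.13$ and $C_N\approx0.08$. The excess entropy is about $0.707$ nats, of which $0.020$ concerns timing.

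Extrapolating Eqs. (5) and (6), capturing nine tenths of that last part takes about $30\,k_BT$ per switch with unlimited states, or about 40 states with unlimited power. These two figures are leading-order estimates, not finite-budget bounds.

## Conclusion

For environments satisfying (A1)–(A3), we found the leading-order trade-off among predictive information, power, and size over all conditionally Markovian sensors. The environment enters only through how often each age occurs and how sensitive the future is to that age. Passive ladders with fast resets are asymptotically optimal.

The theorem does not describe small budgets, where the Hill molecule operates, or sensors with bounded rates. It also excludes eventually periodic hazards, for which a cyclic sensor could reuse its states.

---

# Supplementary Materials

Sections I–IV prove the lower bound in Eq. (4), Sec. V proves the upper bound, and Sec. VI solves Eq. (3). Constants $C$ are independent of $n$ and may change from line to line.

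## I. Preliminary Estimates

*Entropy production.* Let $v_g(\tau)$ be the distribution of $Y$ given $\mathcal S=(g,\tau)$. As shown in Ref. [1], it solves the master equation with rates $k(x_g)$, and
$$\nu_{g'}v_{g'}(0)=\sum_g\nu_g\,q(g'|g)\int\phi_g(\tau)v_g(\tau)\,d\tau .$$
Its entries are positive by irreducibility. The entropy production rate of a solution $v$ is
$$\sigma=\sum_{y\ne y'}v_yk_{yy'}\log\frac{v_yk_{yy'}}{v_{y'}k_{y'y}},$$
which is the heat flow plus $dH[v]/d\tau$. Integration by parts gives
$$\sum_g\int\rho_g\sigma_g=\beta P+\sum_g\nu_g\Big(\int\phi_gH[v_g]-H[v_g(0)]\Big)\le\beta P, \tag{S1}$$
where the inequality is concavity of the entropy $H$.

*Nearby forecasts.* Fix a mode and drop its index. The hazard $\lambda=\phi/\Phi$ is bounded: on $[0,1]$ by continuity, and beyond because $\phi(\tau+u)\ge\phi(\tau)e^{-Cu}$. So the density of $T_-$ is bounded, uniformly in $\tau$.

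For $\tau,a>0$ put $d(a)=D(\mu_\tau\|\mu_a)$. Assumption (A3) permits differentiating under the integral. We find $d(\tau)=d'(\tau)=0$ and
$$d''(a)=-\big\langle(\log\phi)''(a+T_-)\big\rangle_{\mu_\tau}-\lambda(a)(\log\phi)'(a)-\lambda(a)^2 .$$
Hence $|d''(a)|\le C(1+a^{-3/2})$, and integration by parts gives $d''(\tau)=J(\tau)$. For $a<\tau$ we also have
$$\int_a^\tau(u-a)u^{-3/2}du\le\frac{\tau-a}{\tau}\int_a^\tau u^{-1/2}du\le2(\tau-a)^2\tau^{-3/2}.$$
Taylor's formula therefore yields
$$d(a)=\big(\tfrac12J(\tau)+o(1)\big)(a-\tau)^2\ \text{ as }a\to\tau,\qquad d(a)\le C(1+\tau^{-3/2})(a-\tau)^2. \tag{S2}$$
The inequality extends to $a=0$ by lower semicontinuity, and that case shows $\mathbf E<\infty$. It also gives $J(\tau)\le C(1+\tau^{-3/2})$, so
$$\int_0^\infty K_g(s)(1+s)^2ds<\infty . \tag{S3}$$

*A reference profile.* Call a profile *feasible* if it meets the constraints in Eq. (3). Let $\xi_0$ be the profile $r_g=\varsigma_g=c_0(1+s)^{-2}$, with $c_0$ small enough to be feasible. By Eq. (S3) its cost is finite.

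## II. A Speed Limit That Counts States

The first lemma is in the spirit of classical speed limits [16], with a state count in place of dynamical activity. It lets us discard rarely occupied states. This is what later prevents one mode from borrowing another's states.

Split the states into a nonempty set $G$ and its complement $B$. Let $h_z(y)$ be the probability that the chain started at $z$ first meets $G$ at $y$, so that $h_z(y)=\delta_{zy}$ for $z\in G$. The chain censored to $G$ has rates
$$\tilde k_{yy'}=\sum_{z\ne y}k_{yz}h_z(y'),\qquad y\ne y'\in G.$$
Write $v_B=\sum_{z\in B}v_z$.

**Lemma 1.** *Let $v$ be a positive solution of the master equation on $[s_1,s_2]$. Let $f:G\to[0,1]$ satisfy $0<f_y<1$ for at most $N$ states. Put $b=v_B(s_1)+v_B(s_2)$ and*
$$\Sigma=\int_{s_1}^{s_2}\sigma\,ds,\qquad V=\int_{s_1}^{s_2}\sum_{y\ne y'\in G}v_y\tilde k_{yy'}(f_{y'}-f_y)^2ds .$$
*Then the displacement $U=\sum_{y\in G}f_y\,(v_y(s_2)-v_y(s_1))$ satisfies*
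$$U-4b\le\sqrt{V\,\Theta(N+1,\Sigma+2)} .$$

*Proof.* Form the integrated fluxes $F_{yy'}=k_{yy'}\int v_y\,ds$. Add a vertex $\partial$ with
$$F_{\partial y}=2v_y(s_1)+v_y(s_2),\qquad F_{y\partial}=v_y(s_1)+2v_y(s_2).$$
Inflow now equals outflow at every vertex $z$. Call their common value $F_z$. The new edges have flux ratios in $[\frac12,2]$, so the log-sum inequality gives
$$\mathcal E(F):=\sum F_{yy'}\log\frac{F_{yy'}}{F_{y'y}}\le\Sigma+2\log2\le\Sigma+2 .$$

Eliminate the vertices $z\in B$ one at a time, replacing $F_{yy'}$ by $F_{yy'}+F_{yz}F_{zy'}/F_z$ and dropping loops. This preserves balance. It does not increase $\mathcal E$, by the log-sum inequality and the identity
$$\sum_{y,y'}\frac{F_{yz}F_{zy'}}{F_z}\log\frac{F_{yz}F_{zy'}}{F_{zy}F_{y'z}}=\sum_yF_{yz}\log\frac{F_{yz}}{F_{zy}}+\sum_{y'}F_{zy'}\log\frac{F_{zy'}}{F_{y'z}} .$$

The resulting flux $\tilde F$ routes everything entering $B$ along the walk with steps $F_{zz'}/F_z$, until it reaches $G\cup\{\partial\}$. This walk is the original jump chain with added killing at $\partial$. Hence
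$$\tilde F_{yy'}\le\tilde k_{yy'}\int v_y\,ds\qquad(y\ne y'\in G).$$
Also $\tilde F_{\partial y}=F_{\partial y}+\alpha_y$ and $\tilde F_{y\partial}=F_{y\partial}+\alpha'_y$, where $\alpha$ and $\alpha'$ are nonnegative and each sums to at most $2b$.

Consider the net flow $j_{yy'}=(\tilde F_{yy'}-\tilde F_{y'y})_+$ within $G$. Its net inflow at $y$ is $v_y(s_2)-v_y(s_1)+\alpha'_y-\alpha_y$. Decompose it into cycles and simple paths from sources to sinks. The paths have total weight at most $1+2b$, and their weighted gain in $f$ is at least $U-2b$. Scale the weights down, if necessary, to total one. The gain is then at least $U-4b$.

On each path, mark the edges at which $f$ reaches a strict new maximum. There are at most $N+1$ of them, and their increments $d_e$ of $f$ sum to at least the path's gain. Let $j'_e\le j_e$ be the total weight of paths marking $e$. Then
$$\sum_ej'_e\le N+1,\qquad\sum_ej'_ed_e\ge U-4b .$$
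For a marked edge $e=(y,y')$ set $A_e=\log(\tilde F_{yy'}/\tilde F_{y'y})>0$. Since $\tilde F_{yy'}+\tilde F_{y'y}=j_e\coth(A_e/2)$,
$$\sum_ej'_ed_e^2\coth(A_e/2)\le V,\qquad\sum_ej'_eA_e\le\Sigma+2 .$$
Cauchy–Schwarz and the superadditivity of $\Theta$ now give
$$\Big(\sum_ej'_ed_e\Big)^2\le V\sum_e\Theta(j'_e,j'_eA_e)\le V\,\Theta(N+1,\Sigma+2).\qquad\square$$

## III. Timing Errors Accumulate

For each $n$, take a positive solution $v$ of a finite master equation on $[0,L]$, with rates of the kind allowed for sensors. Give each state a reading $a_y\in[0,L]\cup\{\infty\}$, and suppose that
$$\sum_y\int_0^Lv_y(s)\min\{(a_y-s)^2,1\}\,ds=O(1/n). \tag{S4}$$
Suppose also that the measures
$$\mathsf r_n=\frac1n\sum_{a_y<\infty}\delta_{a_y},\qquad\mathsf s_n=\frac1n\,\sigma(s)\,ds$$
converge weakly on $[0,L]$ to finite measures $\mathsf r$ and $\mathsf s$. Let $r$ and $\varsigma$ be the densities of their absolutely continuous parts. Either convergence hypothesis may be dropped by setting that limit and its density to $\infty$.

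**Lemma 2.** *For every continuous $w>0$ on $[0,L]$ and every $\eta>0$, the truncated risk*
$$\mathcal R_\eta=\sum_y\int_0^Lw(s)\,v_y(s)\,(a_y-s)^2\,\mathbf 1\{|a_y-s|\le\eta\}\,ds$$
*satisfies*
$$\liminf_{n\to\infty}n\mathcal R_\eta\ge\int_0^Lw(t)\int_0^t\frac{ds}{\Theta(r,\varsigma)}\,dt .$$

*Proof.* Like Aldous and Shepp [8], we bound an error by accumulated squared jumps. To neutralize rare large errors we use Huber's loss [17]. For $0<\delta<\eta\le1$, let $\psi(u)=u^2$ if $|u|\le\delta$, and $\psi(u)=2\delta|u|-\delta^2$ otherwise. Then $|\psi'|\le2\delta$, and $\psi\le2\delta L$ on $[-L,L]$. Since $\psi$ is convex with a 2-Lipschitz derivative,
$$\psi(u')-\psi(u)\ge\psi'(u)(u'-u)+\tfrac14\big(\psi'(u')-\psi'(u)\big)^2 . \tag{S5}$$
Let $\chi_y=\int_0^Lv_y\mathbf 1\{|a_y-s|>\eta\}\,ds$ and $\chi=\sum_y\chi_y$. By Eq. (S4), $\chi\le C_\eta/n$, with $C_\eta$ independent of $\delta$.

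*Step 1: Running estimates.* For $t>0$ define
$$R_y(t)=\min_\theta\int_0^tv_y(s)\psi(\theta-s)\,ds .$$
The minimizer $\theta_y(t)\in(0,t)$ is unique because $v_y>0$. Optimality and the envelope theorem give
$$\int_0^tv_y(s)\psi'(\theta_y(t)-s)\,ds=0,\qquad R_y'(t)=v_y(t)\psi(\theta_y(t)-t). \tag{S6}$$
Trying $\theta=a_y$, or any $\theta\in[0,L]$ if $a_y=\infty$, shows that
$$R_y(L)\le\int_{|a_y-s|\le\eta}v_y(a_y-s)^2ds+2\delta L\chi_y .$$
In particular $\sum_yR_y(L)\to0$.

Split $\int wR_y'\,dt$ according to whether $|t-a_y|\le\eta$. The near part is at most $R_y(L)$ times the maximum of $w$ there. The far part is at most $2\delta L\chi_y\max w$. Therefore
$$\sum_y\int_0^LwR_y'\,dt\le(1+\omega_\eta)\mathcal R_\eta+C\delta\chi, \tag{S7}$$
where $\omega_\eta\to0$ as $\eta\to0$, by uniform continuity of $\log w$.

*Step 2: Reliable states.* Let $G_t=\{y:\int_0^tv_y>2\chi_y\}$, with complement $B_t$. For $y\in G_t$, more than half of the mass of $v_y$ on $[0,t]$ lies within $\eta$ of $a_y$. The first equation in (S6) then forces
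$$|\theta_y(t)-a_y|\le\eta+\delta\le2\eta . \tag{S8}$$
A state belongs to $B_t$ only while its accumulated mass is at most $2\chi_y$. Hence
$$\int_0^tv_{B_t}(s)\,ds\le2\chi,\qquad\int_0^Lv_{B_t}(t)\,dt\le2\chi . \tag{S9}$$
For fixed $t>0$, the set $G_t$ is thus nonempty when $n$ is large.

*Step 3: Error dominates accumulated jumps.* Fix $t$, and write $G=G_t$, $B=B_t$, and $\theta_y=\theta_y(t)$. For $y\in G$ let $u_y(s)=\sum_zv_z(s)h_z(y)$. Then $u_y\ge v_y$ and $\sum_G(u_y-v_y)=v_B$. Since $z\mapsto h_z(y)$ is harmonic on $B$,
$$\frac d{ds}\sum_Gu_y\psi(\theta_y-s)=\sum_{y\ne y'\in G}v_y\tilde k_{yy'}\big[\psi(\theta_{y'}-s)-\psi(\theta_y-s)\big]-\sum_Gu_y\psi'(\theta_y-s).$$
Apply Eq. (S5) and integrate over $[0,t]$. By Eq. (S6), every constant multiple of $v_y\psi'(\theta_y-s)$ integrates to zero. With
$$\Gamma(s)=\tfrac14\sum_{y\ne y'\in G}v_y\tilde k_{yy'}\big(\psi'(\theta_{y'}-s)-\psi'(\theta_y-s)\big)^2,$$
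what remains is
$$\int_0^t\Gamma\,ds\le\sum_yR_y'(t)+2\delta L\,v_{B_t}(t)+4\delta\chi . \tag{S10}$$

*Step 4: Keeping pace requires jumps.* Let $I=[t_1,t_2]\subset[0,t]$ have length greater than $\delta$. For $z\in[t_1,t_2-\delta]$, apply Lemma 1 on $[z,z+\delta]$, taking $f_y$ to be $(\theta_y-z)/\delta$ clipped to $[0,1]$. Give that lemma's quantities a subscript $z$.

For $s\in[z,z+\delta]$ we have $[z,z+\delta]\subset[s-\delta,s+\delta]$, and so
$$\delta|f_{y'}-f_y|\le\tfrac12|\psi'(\theta_{y'}-s)-\psi'(\theta_y-s)|.$$
It follows that $\int V_z\,dz\le\delta^{-1}\int_I\Gamma$. Let $I^{2\eta}$ be the closed $2\eta$-neighborhood of $I$. Using Eq. (S8),
$$\int N_z\,dz\le\delta n\,\mathsf r_n(I^{2\eta}),\qquad\int\Sigma_z\,dz\le\delta n\,\mathsf s_n(I).$$

Next, $\delta f_y\le\psi(\theta_y-z)^{1/2}$ and $\delta(1-f_y)\le\psi(\theta_y-z-\delta)^{1/2}$. Since $\sum_yR_y(t)\to0$ and $\int_0^tv_B\to0$, Cauchy–Schwarz shows that
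$$\int(U_z-4b_z)\,dz\to|I|-\delta .$$
Now integrate Lemma 1 over $z$, using Cauchy–Schwarz and the concavity and homogeneity of $\Theta$. Weak convergence bounds the limiting masses of closed sets from above, so
$$\liminf_n\,n\int_I\Gamma\ge\frac{(|I|-\delta)^2}{\Theta(\mathsf r(I^{2\eta}),\mathsf s(I))}. \tag{S11}$$

*Step 5: Limits.* Divide $[0,L]$ into $2^j$ equal closed intervals, and take $\delta$ smaller than their length. Sum Eq. (S11) over the intervals inside $[0,t]$ and insert the result in Eq. (S10). Integrate against $w(t)$. Fatou's lemma and Eqs. (S7) and (S9) give
$$(1+\omega_\eta)\liminf_nn\mathcal R_\eta+C_\eta\delta\ge\int_0^Lw(t)\sum_{I\subset[0,t]}\frac{(|I|-\delta)^2}{\Theta(\mathsf r(I^{2\eta}),\mathsf s(I))}\,dt .$$
Let $\delta\to0$. Then let $\eta\to0$, which can only decrease $\mathcal R_\eta$. Each summand becomes $|I|/\Theta(\mathsf r(I)/|I|,\mathsf s(I)/|I|)$. Finally let $j\to\infty$, and use Lebesgue differentiation of measures and Fatou's lemma. $\square$

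## IV. From Timing to Prediction

Fix $L$. We extract a mode and a reading from each forecast $Q_y$.

*Binning the future.* Bin $T_-$ at a finite set $\mathcal T$ of positive dyadic thresholds. Let $\pi_g(\tau)$ be the binned law, which is positive and $C^1$ in $\tau\in[0,L]$. Let $J_g^{\mathcal T}$ be its Fisher information. For $\tau>0$ the binned score is the conditional expectation of the full score. Martingale convergence therefore gives $J_g^{\mathcal T}\uparrow J_g$ as $\mathcal T$ exhausts the dyadics.

For all sufficiently large $\mathcal T$, each $\pi_g$ is injective on $[0,L]$ and has nonzero derivative. To see this, note that
$$\partial_\tau\log\frac{\Phi_g(\tau+b)}{\Phi_g(\tau)}=\lambda_g(\tau)-\lambda_g(\tau+b).$$
By (A1), for each $\tau$ this is nonzero for some dyadic $b$. By compactness, finitely many thresholds give a nonzero derivative everywhere and separate all pairs of ages closer than some fixed distance. The remaining pairs form a compact set, and by (A1) finitely many more thresholds separate them. Fix such a $\mathcal T$.

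*Reading the sensor.* The curves $\{\mu_{g,\tau}:\tau\le L\}$ are disjoint and compact in total variation. Let $g_y$ label a curve nearest to $Q_y$. Write $\gamma_g=\sqrt{\pi_g}$, and let $z_y$ be the entrywise square root of the binned $Q_y$. Choose $a_y\in[0,L]$ to minimize the Euclidean distance $|\gamma_{g_y}(a)-z_y|$.

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there are $\eta,c_1>0$, independent of the sensor, such that for $\tau\le L$*
$$D(\mu_{g,\tau}\|Q_y)\ge\begin{cases}\frac{1-\varepsilon}2J_g^{\mathcal T}(\tau)(a_y-\tau)^2&\text{if }g=g_y\text{ and }|a_y-\tau|\le\eta,\\ c_1&\text{otherwise.}\end{cases}$$

*Proof.* If $g\ne g_y$, use Pinsker's inequality and the positive distance between the curves. If $g=g_y$, drop the indices. Data processing and the choice of $a$ give
$$D\ge|\gamma(\tau)-z|^2\ge\tfrac14|\gamma(\tau)-\gamma(a)|^2 .$$
By injectivity this settles the case $|a-\tau|>\eta$, for any $\eta$.

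For the remaining case, let $e$ be the unit vector along $(\tau-a)\gamma'(a)$. Minimality of $a$ gives $(\gamma(a)-z)\cdot e\ge0$. Hence
$$|\gamma(\tau)-z|\ge(\gamma(\tau)-\gamma(a))\cdot e=\big(\tfrac12+o(1)\big)\sqrt{J^{\mathcal T}(\tau)}\,|\tau-a|,$$
uniformly as $\eta\to0$. Because the entries of $\pi$ are bounded below, the binned divergence is $(2+o(1))|\gamma(\tau)-z|^2$, uniformly as $|\gamma(\tau)-z|\to0$. This proves the claim when that distance is below a small threshold. Above the threshold, $D$ exceeds a fixed constant, which suffices once $\eta$ is small. $\square$

*Proof of the lower bound.* Take sensors within the budgets $(np,nm)$, along a sequence on which $n\Delta$ has a finite limit. For each $g$, consider $v_g$ with readings $a_y$ if $g_y=g$, and $\infty$ otherwise.

Equation (2) and Lemma 3 imply Eq. (S4). Each state has a finite reading for only one mode, and Eq. (S1) bounds the entropy production. So, along a subsequence, the measures corresponding to finite budgets converge. Their densities, extended by zero beyond $L$, form a feasible profile $\xi$. Lemmas 2 and 3, with $w=\rho_gJ_g^{\mathcal T}$, yield
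$$\lim n\Delta\ge\frac{1-\varepsilon}{2}\sum_g\int_0^L\frac{\hat K_g}{\Theta(\xi_g)},\qquad\hat K_g(s)=\int_s^L\rho_gJ_g^{\mathcal T} .$$
Set $\hat K_g=0$ beyond $L$. The profile $(1-\varepsilon)\xi+\varepsilon\xi_0$ is feasible, and its $\Theta$ is at least $(1-\varepsilon)\Theta(\xi)+\varepsilon\Theta(\xi_0)$. Hence
$$\mathcal C(p,m)\le\frac{\lim n\Delta}{(1-\varepsilon)^2}+\frac C\varepsilon\sum_g\int_0^\infty(K_g-\hat K_g)(1+s)^2ds .$$
By Eq. (S3) and dominated convergence, the last term vanishes as $\mathcal T$ and then $L$ grow. Letting $\varepsilon\to0$ gives $\liminf n\Delta^*(np,nm)\ge\mathcal C(p,m)$. $\square$

## V. Ladders That Attain the Frontier

*Regular profiles.* Take a feasible $\xi$ of finite cost. Approximate it by nonnegative, continuous, compactly supported profiles $\xi_j$, almost everywhere and in the norms defining the finite budgets. The profiles $(1-2\varepsilon)\xi_j+\varepsilon\xi_0$ are strictly feasible for large $j$. By dominated convergence, their limiting cost is at most $(1-2\varepsilon)^{-1}$ times that of $\xi$.

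It therefore suffices to realize a strictly feasible profile that is continuous, positive, and proportional to $(1+s)^{-2}$ for large $s$. For such a profile, $A=\varsigma/r$ lies between positive constants.

*One ladder.* Fix a mode. Put $a_0=0$, $d_i=1/(nr(a_i))$, and $a_{i+1}=a_i+d_i$, stopping at the first $a_M\ge\sqrt n$. For $i<M$ we have $d_i\le C(1+a_i)^2/n\le C$. Both $r$ and $\varsigma$ vary by a factor $1+o(1)$ over each step, uniformly. Hence $M=n\int r+o(n)$.

With $A_i=A(a_i)$, the forward and backward rates are
$$k_0^+=\frac1{d_0},\qquad k_i^+=\frac1{d_i(1-e^{-A_i})}\quad(0<i<M),\qquad k_i^-=\frac1{d_{i-1}(e^{A_i}-1)}\quad(0<i\le M).$$
The energy drop from the top rung, $0$, to rung $i\ge1$ telescopes to
$$W_i=\sum_{j=1}^iA_j+\log(1-e^{-A_i})=n\int_0^{a_i}\varsigma+o(n), \tag{S12}$$
uniformly in $i$. Set $W_0=0$.

Start the ladder at the top. Let $\hat a_s$ be its reading at time $s$, and let $\zeta$ be the time it first reaches rung $M$. Before $\zeta$ the reading has drift exactly one, so $Z_s=\hat a_{s\wedge\zeta}-(s\wedge\zeta)$ is a martingale. Its variance rate is $d_0$ on the top rung and
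$$\frac{d_ie^{A_i}+d_{i-1}}{e^{A_i}-1}$$
on rung $0<i<M$. On bounded ranges of $a_i$, this rate is at most $(1+o(1))/(n\Theta(r,\varsigma))$. Everywhere, it and the jump sizes are at most $C\min\{1,(1+a_i)^2/n\}$.

These bounds give first $\langle Z_s^2\rangle\le Cs$, and then
$$\langle Z_\tau^2\rangle\le C\tau(1+\tau)^2/n . \tag{S13}$$
For $s\le\tau$, applying the generator to $Z^4$ gives
$$\frac d{ds}\langle Z_s^4\rangle\le\frac{C_\tau}{n}\Big(\langle Z_s^4\rangle+\langle Z_s^2\rangle+\frac1n\Big).$$
By Grönwall's inequality, $\langle Z_s^4\rangle=O(n^{-2})$ on $[0,\tau]$. Thus $\hat a_s\to s$ in probability, and $n$ times the variance rate is uniformly integrable. Consequently
$$\limsup_nn\langle Z_\tau^2\rangle\le\int_0^\tau\frac{ds}{\Theta(r,\varsigma)},$$
and errors exceeding any fixed size contribute $o(1/n)$ to $\langle Z_\tau^2\rangle$.

*An ideal sensor.* Let $Y^\circ$ be placed at the top of the correct mode's ladder at every switch. The conditional law of the future minimizes the mean divergence in Eq. (2). So the shortfall of $Y^\circ$ satisfies
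$$\Delta^\circ\le\sum_g\int\rho_g(\tau)\big\langle D(\mu_{g,\tau}\|\mu_{g,\hat a_\tau})\big\rangle\,d\tau .$$
For $\tau>\sqrt n/2$ we have $|\hat a_\tau-\tau|\le C\tau$. By Eq. (S2) and the fifth moment, these ages contribute $o(1/n)$. For $\tau\le\sqrt n/2$ we have $|\hat a_\tau-\tau|\le|Z_\tau|$, even if $\zeta\le\tau$, because $a_M\ge2\tau$. Equations (S2) and (S13) supply an integrable dominating function, and so
$$\limsup_nn\Delta^\circ\le\frac12\sum_g\int\rho_gJ_g(\tau)\int_0^\tau\frac{ds}{\Theta}\,d\tau=\frac12\sum_g\int\frac{K_g}{\Theta}. \tag{S14}$$

*Resetting with detailed balance.* The actual sensor has states $(g,i)$. Put $\Lambda=n^3$. Under input $x$ its transitions are as follows.

* Each ladder with $x_g=x$ runs as above.
* Each state $(g,i)$ with $x_g\ne x$ jumps to $(\epsilon^+(g,x),0)$ at rate $\Lambda$. The reverse rate is $1/\Lambda$.
* The tops of distinct ladders with symbol $x$ are joined at rate $1/\Lambda$ in both directions.

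These rates are irreducible. They obey detailed balance, with energy $-W^g_i$ when $x_g=x$ and $2\log\Lambda$ otherwise.

Couple $Y$ and $Y^\circ$ through common ladder clocks. Give each dwell a reset clock of rate $\Lambda$, and a clock of rate $O(n/\Lambda)$ that dominates all rate-$1/\Lambda$ transitions. Call the dwell *faulty* if the slow clock rings during it, or if the reset clock fails to ring before both the first step of $Y^\circ$ and the dwell's end. The current dwell is taken to end at the present. Dwell times and ages have bounded densities and finite means, so each dwell is faulty with probability $O(n^{-2})$.

During a dwell that is not faulty, the sensor's ladder label follows $\epsilon^+$. Suppose that none of the last $C\log n$ dwells is faulty, and that the completed ones contain the word in (A2). Then the label is correct, the latest reset succeeded, and $Y=Y^\circ$. For large $C$ the word is absent with probability $O(n^{-2})$. Hence
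$$\Pr(Y\ne Y^\circ)=O(n^{-2}\log n),$$
both at a fixed time and just before a typical switch. Fano's inequality now gives
$$\Delta\le\Delta^\circ+H[Y^\circ|Y]=\Delta^\circ+o(1/n).$$

The work done at a switch is always $O(n)$. It equals $W_i^g+2\log\Lambda$ when $Y=Y^\circ=(g,i)$. By Eq. (S12) and bounded convergence,
$$\frac{\beta P}n\to\sum_g\nu_g\int\phi_g(t)\int_0^t\varsigma_g\,ds\,dt=\sum_g\int\rho_g\varsigma_g .$$
Both budgets therefore hold for large $n$. With Eq. (S14), this proves the upper bound in Eq. (4). $\square$

*The nonpredictive rate.* Let $\omega(x,x',y)$ be the rate of switches $x\to x'$ that find the sensor in $y$. The formula for $\dot I_{\rm np}$ in Ref. [1] can be written
$$\dot I_{\rm np}=\sum\omega(x,x',y)\log\frac{p(x,y)}{p(x',y)} .$$
All exit rates of our sensor are $O(\Lambda)$, and the hazards are bounded. So $p(x',y)\ge\omega(x,x',y)/(C\Lambda)$. The $O(n)$ rates $\omega$ have a fixed sum, and therefore
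$$\dot I_{\rm np}\le\sum\omega\log(C\Lambda/\omega)=O(\log n).$$
This is Eq. (9).

*Markov input.* If modes are symbols and dwell times are exponential, use one-state ladders with a free parameter $\Lambda$. Then $\Pr(Y\ne X)=O(1/\Lambda)$, so $\Delta=H[X|Y]=O(\Lambda^{-1}\log\Lambda)$. Meanwhile $\beta P\le2\log\Lambda\sum_g\nu_g$. The shortfall is thus exponentially small in the power.

## VI. Solving the Allocation Problem

By Eq. (S3) and Cauchy–Schwarz, $\sqrt{K_g}$ is integrable. By (A1), $K_g>0$ everywhere.

If $m=\infty$, the cost in Eq. (3) reduces to $\sum_g\int K_g/\varsigma_g$. If $p=\infty$, it reduces to $\frac12\sum_g\int K_g/r_g$. Cauchy–Schwarz gives Eqs. (5) and (6), with equality at $\varsigma_g\propto\sqrt{K_g/\rho_g}$ and $r_g\propto\sqrt{K_g}$ respectively.

If both budgets are finite, consider at each mode and age the Lagrangian
$$\frac{K}{2\Theta(r,\varsigma)}+\frac{\rho\varsigma+\kappa r}{4c^2}=\frac{K}{2r}\coth\frac A2+\frac{r(\rho A+\kappa)}{4c^2}.$$
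It is convex in $(r,\varsigma)$, and its derivatives in $A$ and $r$ vanish exactly at Eq. (7). That profile is therefore optimal for the budgets it consumes, and substitution gives Eq. (8).

It remains to check that every pair $(p,m)$ arises. Since $\sinh A-A\le2\sinh^2(A/2)$ and $A\le2\sinh(A/2)$,
$$r\le c\sqrt{2K/\kappa},\qquad\rho\varsigma\le2c\sqrt{\rho K}.$$
Both budgets are thus finite, continuous in $\kappa$, and proportional to $c$. As $\kappa\to0$, we have $A\to0$ and $r/c\to\infty$ pointwise, so $p/m\to0$. As $\kappa\to\infty$, we have $A\to\infty$ and $r\sim c\sqrt{2K/\kappa}$ uniformly, so $p/m\to\infty$. Some $\kappa$ therefore gives the required ratio, and $c$ sets the scale.

In every case $0<\mathcal C(p,m)<\infty$, which completes the proof of the Theorem. $\square$
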